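# A PATH FOLLOWING ALGORITHM FOR ASYMMETRIC TRANSPORTATION PROBLEMS AND BLOCK ANGULAR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an interior point algorithm whose iteration count on a block angular linear program depends only polylogarithmically on the number of blocks. With $k$ linking constraints and at most $r$ constraints per block, it reaches high accuracy in $\tilde O(\sqrt{kr})$ iterations. A similar bound holds for blocks nested to any fixed depth. The hidden factors are polylogarithmic in the problem size, the inverse accuracy, and a bound on the data and on an optimal primal-dual pair. As an application, a feasible transportation problem with integer data, $N$ sources, $M$ sinks and $A$ arcs is solved exactly by a randomized algorithm in parallel time $\tilde O(\sqrt{\min\{M,N\}})$ and work $\tilde O(A\sqrt{\min\{M,N\}})$.

## 1. Introduction

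This paper presents a parallel price adjustment algorithm for linear programs in which many small subproblems share a few resources. The basic example is a transportation problem with many sources and few sinks. The algorithm is a primal-dual path following method in which every variable has its own tolerance for violating complementary slackness. The tolerances are chosen so that the number of subproblems hardly affects the step length.

Bertsekas and Castanon [3] extended the auction algorithm to transportation problems with $N$ sources and $M$ sinks. They showed that for integer data, $\epsilon$-complementary slackness implies optimality once $\epsilon<1/\min\{M,N\}$, and they found their method most effective on asymmetric problems. Since the required accuracy is governed by the smaller side of the problem, it is natural to ask the same of the number of parallel iterations.

Sequential algorithms that exploit asymmetry are given in [2,15]. The sampling method of [15] takes linear time on dense problems with polynomially related supplies when $N$ is a high power of $M$. General minimum cost flows can now be found in almost linear [6] and even nearly linear [18] sequential time. In parallel, polylogarithmic time is attainable with a large polynomial amount of work [12]. With nearly linear work per iteration, the best bound we know of is the $\tilde O(\sqrt{M+N})$ iterations of Lee and Sidford [10]. Their total work was lowered to $\tilde O(A+(M+N)^{3/2})$ in [4], with the same parallel time.

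There is a similar gap for linear programs with $k$ linking constraints and $N$ blocks of $r$ constraints each. The method of [10] takes $\tilde O(\sqrt{k+Nr})$ Newton steps, and the bound for the barrier decomposition method of [17] also grows with $N$. Cutting plane methods [11,16] on the linking prices take $\tilde O(k)$ rounds, each of which solves all the block problems. Combined with [10], this gives $\tilde O(k\sqrt r)$ successive Newton steps. The parallel algorithms of [8] are strongly polynomial, but depend exponentially on $k$.

We show that $\tilde O(\sqrt{kr})$ Newton steps suffice, which improves on both bounds when $N\gg k\gg1$. For transportation problems, $r=1$ and $k=\min\{M,N\}$.

Our framework is the weighted path following of [10], in the primal-dual form of [5]. From these papers we take leverage score weights (which go back to [16]), a small change of exponent that makes the weights contractive, and the use of a mixed norm. The exponential potential is from [7,10]. In these methods each constraint contributes one unit of total weight, and this is the source of the dependence on $N$. What is new here is a weight function in which a block redistributes only the weight that it receives from the level above, together with its stability analysis.

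Section 2 formulates the problem and states the main result. Section 3 constructs the weights. Sections 4 and 5 describe and analyze the algorithm, and section 6 specializes it to the transportation problem.

## 2. Linear programs with nested blocks

Consider the pair of dual problems

$$\text{maximize } a^Tf \quad\text{subject to } Ef=b,\ f\ge0, \tag{P}$$

$$\text{minimize } b^Tp \quad\text{subject to } s=E^Tp-a\ge0. \tag{D}$$

We call $f$ the *flow*, $p$ the *price* and $s$ the *slack* vector.

Let $\mathcal P_1,\dots,\mathcal P_{h+1}$ be partitions of the columns of $E$, each refining the preceding one. The partition $\mathcal P_1$ has one member and $\mathcal P_{h+1}$ consists of singletons. A member of $\mathcal P_\ell$ is a *class of level* $\ell$. For positive integers $k_\ell$, we say that $E$ has *type* $(k_1,\dots,k_h)$ if the partitions can be chosen, and each row attached to a class of level at most $h$, so that:

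(a) Each row vanishes outside its class.

(b) At most $k_\ell$ rows are attached to any class of level $\ell$.

The number of classes and the number of columns are unrestricted.

A block angular program has type $(k,r)$. A transportation problem has type $(M,1)$, with the arcs of each source forming a class of level 2. An $h$-stage stochastic linear program has the form (D), where $k_\ell$ bounds the number of decision variables at a node of stage $\ell$ of the scenario tree.

Throughout, $h$ is fixed and $C$ denotes constants that depend only on $h$. We count operations on real numbers, including logarithms, exponentials and square roots.

PROPOSITION 1

Let $E$ have type $(k_1,\dots,k_h)$, with $n$ rows and columns in total. Let $U\ge2$ bound the absolute values of the entries of $E$, $a$, $b$, and of some optimal pair $f^\star,p^\star$. Put $L=\log(nU)$. The algorithm of sections 4 and 5 takes

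$$O\left(\sqrt{k_1k_2\cdots k_h}\;L^{3h/2+5}\right)$$

iterations and returns $f\ge0$ and $p$ such that

$$\|Ef-b\|_\infty\le \frac1U,\quad E^Tp\ge a-\frac1U,\quad a^Tf\ge a^Tf^\star-\frac1U,\quad b^Tp\le b^Tp^\star+\frac1U .$$

An iteration consists of $O(h)$ weighted least squares computations (orthogonal projections and the associated block determinants) and $O(h)$ sorts. It can therefore be done in polylogarithmic parallel time with polynomial work. The proposition is proved in section 5.

In sections 3 and 4, we assume that $E$ has $m$ columns and full row rank, and that each class $B$ of level at most $h$ has $k_B\ge1$ rows. Section 5 arranges this. Operations on vectors are componentwise, and $x(B)=\sum_{e\in B}x_e$. For a class $B$ of level $j$ and for $i\le j$, we write $B_i$ for the class of level $i$ that contains $B$.

## 3. The weights

For $z\in\mathbb R^m$, let $D=\operatorname{diag}(\exp z)$. In the algorithm, $z=\log(f/s)$. Let $\Pi_\ell(z)$ be the orthogonal projection on the span of the rows of $ED^{1/2}$ of levels $\ell,\dots,h$, with $\Pi_{h+1}=0$. Then

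$$P_\ell=\Pi_\ell-\Pi_{\ell+1}$$

is also an orthogonal projection. Denote its diagonal by $\sigma_\ell$. Both $\Pi_\ell$ and $P_\ell$ are block diagonal with respect to $\mathcal P_\ell$, and $\sigma_\ell(B)=k_B$ for $B\in\mathcal P_\ell$.

For $B\in\mathcal P_\ell$, let $E'_B$ consist of the rows attached to classes of level greater than $\ell$ inside $B$. Let $E_B$ consist of these rows and the rows of $B$. Define

$$\psi_B(z)=\frac1{k_B}\log\frac{\det(E_BDE_B^T)}{\det(E'_BDE_B'^T)}+\text{constant},\qquad \psi_B(0)=0,$$

where an empty determinant is 1. The gradient of each log-determinant is the diagonal of the corresponding projection. Thus $\nabla\psi_B$ is the probability vector $\sigma_\ell/k_B$ on $B$, and so $|\psi_B(z)|\le\|z\|_\infty$.

For any of the projections $\Pi=\Pi_\ell$, the derivative of $\Pi_{ee}$ in a direction $u$ is $\Pi_{ee}u_e-\sum_q\Pi_{eq}^2u_q$. Subtracting two such formulas shows that the Jacobian of $\sigma_\ell$ is

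$$G_\ell=P_\ell\circ(I-\Pi_\ell-\Pi_{\ell+1}), \tag{1}$$

where $\circ$ is the entrywise product. The row sums of $G_\ell$ vanish, because $P_\ell(I-\Pi_\ell-\Pi_{\ell+1})=0$. For any $j>\ell$, we may also write

$$G_\ell=P_\ell\circ(I-2\Pi_j)-P_\ell\circ P_\ell-2\sum_{\ell<t<j}P_\ell\circ P_t . \tag{2}$$

We use two estimates for these matrices. First, entrywise products of positive semidefinite matrices are positive semidefinite. Hence, for symmetric $X$,

$$-I\preceq X\preceq I\quad\Longrightarrow\quad -\operatorname{diag}\sigma_\ell\preceq P_\ell\circ X\preceq\operatorname{diag}\sigma_\ell . \tag{3}$$

This applies to (1) and to the first term of (2). Second, we have $\sum_q(P_t)_{eq}^2=\sigma_{t,e}$ and $(P_\ell)_{eq}^2\le\sigma_{\ell,e}\sigma_{\ell,q}$. For $e\in B'\in\mathcal P_t$, the Cauchy–Schwarz inequality then gives

$$\big|((P_\ell\circ P_t)u)_e\big|\le\Big(\sigma_{\ell,e}\,\sigma_{t,e}\sum_{q\in B'}\sigma_{\ell,q}u_q^2\Big)^{1/2}. \tag{4}$$

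DEFINITION OF THE WEIGHTS

Fix $0<\gamma\le1/(2h)$. Given $z$, set $z_h=(1-\gamma)z$, and for $\ell=h,\dots,1$ set

$$z_{\ell-1}=(1-\gamma)z_\ell+\gamma\,\psi_B(z_\ell)\qquad\text{on each }B\in\mathcal P_\ell. \tag{5}$$

Then set $\tau_0=(1/m,\dots,1/m)$, and for $\ell=1,\dots,h$ set

$$\tau_\ell=(1-\gamma)\tau_{\ell-1}+\lambda_B\,\sigma_\ell(z_\ell),\qquad \lambda_B=\frac{\gamma\,\tau_{\ell-1}(B)}{k_B},\qquad\text{on each }B\in\mathcal P_\ell. \tag{6}$$

The *weight vector* is $\tau(z)=\tau_h$.

In (6), each class redistributes a fraction $\gamma$ of its weight among its own columns. Therefore $\tau$ is a probability vector. Since $(1-\gamma)^h\ge1/2$, we have for $e\in B\in\mathcal P_\ell$ and $\ell\le h$

$$\tau(B)=\tau_{\ell-1}(B),\qquad \tau_e\ge\frac1{2m},\qquad \lambda_B\,\sigma_{\ell,e}(z_\ell)\le2\tau_e . \tag{7}$$

The purpose of (5) is to make $\tau$ a gradient, which leads to the following bound.

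PROPOSITION 2

The Jacobian of $\log\tau(z)$ is $(1-\gamma)K$, where $\sum_e\tau_e(Ku)_e^2\le\sum_e\tau_eu_e^2$ for all $u$.

*Proof*

Let $\Psi_\ell$ be the mean of the coordinates of $z_0$, viewed as a function of $z_\ell$. By the chain rule, $\nabla\Psi_\ell=\tau_\ell$. Let $H_\ell$ be its Hessian. We show by induction that

$$|u^TH_\ell u|\le\sum_e\tau_{\ell,e}u_e^2. \tag{8}$$

We have $H_0=0$. For $B\in\mathcal P_\ell$, let $\bar u_B=\sum_{e\in B}\sigma_{\ell,e}u_e/k_B$, and put $u'=(1-\gamma)u+\gamma\bar u_B$ on $B$. With $u_B$ denoting the restriction of $u$ to $B$, we have

$$u^TH_\ell u=u'^TH_{\ell-1}u'+\sum_{B\in\mathcal P_\ell}\lambda_B\,u_B^TG_\ell u_B .$$

By the induction hypothesis and convexity, the first term is at most

$$(1-\gamma)\sum_e\tau_{\ell-1,e}u_e^2+\gamma\sum_B\tau(B)\bar u_B^2$$

in absolute value. Since $G_\ell$ has zero row sums, we may subtract $\bar u_B$ from $u_B$ in the second term. Then (3) yields

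$$\lambda_B|u_B^TG_\ell u_B|\le\lambda_B\sum_{e\in B}\sigma_{\ell,e}u_e^2-\gamma\,\tau(B)\bar u_B^2 .$$

Adding these bounds proves (8). The result follows, because $K=(\operatorname{diag}\tau)^{-1}H_h$ and $H_h$ is symmetric. Q.E.D.

We say that $z$ is *in range* if $2h\gamma\|z\|_\infty\le1$. By (5) we have $\|z_\ell\|_\infty\le\|z\|_\infty$, and each step of (5) moves the vector by at most $2\gamma\|z\|_\infty$. Thus $\|z_\ell-z\|_\infty\le1$ for $1\le\ell\le h$ when $z$ is in range.

Relation (7) controls $\sigma_\ell$ only at the point $z_\ell$. The next proposition controls its class sums at all nearby points.

PROPOSITION 3

Let $z$ be in range, $\tau=\tau(z)$, $B\in\mathcal P_j$ and $i<j$. At every $z'$ with $\|z'-z\|_\infty\le1$, we have

$$\sigma_i(B)\le CQ,\qquad\text{where}\quad Q=\frac{\tau(B)}{\tau(B_i)}\prod_{t=i}^{j-1}\frac{k_t}{\gamma}.$$

*Proof*

We use induction on $j-i$. Move in unit time along the segment from $z_i$ to $z'$. The segment stays within distance 1 of $z$, and the velocity $u$ satisfies $\|u\|_\infty\le2$. Let $\phi$ be the value of $\sigma_i(B)$ along the segment. Initially $\phi\le2Q$, by (7).

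The derivative of $\phi$ is $\sum_{e\in B}(G_iu)_e$, which we expand by (2).

- The first matrix in (2) is block diagonal with respect to $\mathcal P_j$, so by (3) it contributes at most $2\phi$.
- The second contributes at most $2\phi$, since $\sum_q(P_i)_{eq}^2=\sigma_{i,e}$.
- By (4) and the Cauchy–Schwarz inequality, each term with $i<t<j$ contributes at most $4(\phi\,\sigma_t(B)\,\sigma_i(B_t))^{1/2}$.

Terms of the third kind do not occur if $j-i=1$. Otherwise, the induction hypothesis for $(t,j)$ and $(i,t)$ gives $\sigma_t(B)\sigma_i(B_t)\le CQ$. Hence $|\phi'|\le C(\phi+Q)$, and integration over unit time gives $\phi\le CQ$. Q.E.D.

## 4. The algorithm

We measure a step by its mean square on every class, and allow more on the finer classes. Let $\omega=C_0\gamma^{-3/2}$, where $C_0\ge1$ will be chosen below, and put

$$c_1=1,\qquad c_{j+1}=\omega\sqrt{k_j}\,c_j,\qquad c=c_{h+1}.$$

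For a positive vector $w$, define

$$|v|_B=\Big(\frac1{w(B)}\sum_{e\in B}w_ev_e^2\Big)^{1/2},\qquad \|v\|_w=\max_{1\le j\le h+1}\ \max_{B\in\mathcal P_j}\frac{|v|_B}{c_j}.$$

This norm is monotone in the absolute values of the coordinates, and

$$\|v\|_w\le\|v\|_\infty\le c\,\|v\|_w. \tag{9}$$

If $\|\log(w/w')\|_\infty\le t$, the norms for $w$ and $w'$ agree within a factor $\exp t$.

Let $f,s>0$, $\mu>0$, $w=fs/\mu$ and $z=\log(f/s)$. The *Newton step* for a vector $v$ solves

$$E\,\Delta f=0,\qquad \Delta s=E^T\Delta p,\qquad \xi+\zeta=v,\qquad\text{where }\xi=\frac{\Delta f}f,\quad\zeta=\frac{\Delta s}s. \tag{10}$$

With $W=\operatorname{diag}w$, the vector $W^{1/2}\zeta$ is in the range of $\Pi_1(z)$, and $W^{1/2}\xi$ is in its kernel. Therefore

$$\xi-\zeta=Rv,\qquad R=W^{-1/2}(I-2\Pi_1(z))W^{1/2}.$$

To first order, the step changes $\log w$ by $v$ and $\log\tau$ by $(1-\gamma)KRv$. The key fact is that the second change is smaller than the first.

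PROPOSITION 4

Let $\epsilon=\gamma/100$, and let $C_0$ be sufficiently large in terms of $h$. If $z$ is in range and $\tau=\tau(z)$, then:

(a) $\|Rv\|_w\le(1+\epsilon)\|v\|_w$ for all $v$, provided that $\|\log(w/\tau)\|_\infty\le1$.

(b) $\|Ku\|_\tau\le(1+\epsilon)\|u\|_\tau$ for all $u$.

*Proof*

Put $\rho=1/(\omega\sqrt\gamma)=\gamma/C_0$. It suffices to obtain both bounds with $1+C\rho$ in place of $1+\epsilon$, where $C$ does not depend on $C_0$. For $B\in\mathcal P_j$ and $i<j$, the definition of $c_j$ and proposition 3 give

$$c_i\le\rho c_j,\qquad \Big(\frac{\sigma_i(B)\,\tau(B_i)}{\tau(B)}\Big)^{1/2}c_i\le C\rho c_j. \tag{11}$$

Here $\sigma_i$ may be evaluated at any of $z,z_1,\dots,z_h$.

(a) Let $\|v\|_w\le1$ and $B\in\mathcal P_j$. Write $v=v'+v''$, where $v'$ vanishes outside $B$ and $v''$ vanishes on $B$. Since $R$ preserves $\sum_ew_ev_e^2$, we have $|Rv'|_B\le|v|_B\le c_j$.

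The matrix $\Pi_j$ is block diagonal with respect to $\mathcal P_j$, so only $P_1,\dots,P_{j-1}$ carry $v''$ into $B$. For $e\in B$, the Cauchy–Schwarz inequality gives

$$\sqrt{w_e}\,|(Rv'')_e|\le2\sum_{i<j}\sqrt{\sigma_{i,e}\,w(B_i)}\;c_i .$$

By (11), $|Rv''|_B\le C\rho c_j$, and (a) follows.

(b) All mean squares are now taken with respect to $\tau$. We prove by induction on $j$ that $|Ku|_B\le(1+C\rho)c_j$ whenever $B\in\mathcal P_j$ and $\|u\|_\tau\le1$. By proposition 2, the part of $u$ supported in $B$ contributes at most $c_j$. This settles $j=1$. For $j>1$, it remains to show that

$$|Ku|_B\le C\rho c_j\qquad\text{if }\|u\|_\tau\le1\text{ and }u=0\text{ on }B. \tag{12}$$

Let $u_\ell$ and $\dot\tau_\ell$ be the derivatives of $z_\ell$ and $\tau_\ell$ as $z_h$ moves in the direction $u$. By (5) and (7), on each $B'\in\mathcal P_\ell$ the vector $u_{\ell-1}$ differs from $(1-\gamma)u_\ell$ by a constant of size at most $2|u_\ell|_{B'}$. The vector that equals $|u_\ell|_{B'}$ on each $B'\in\mathcal P_\ell$ has norm at most $\|u_\ell\|_\tau$. Hence $\|u_\ell\|_\tau\le3^h$ for all $\ell$.

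On $B$ we have $u_\ell=0$ for $\ell\ge j-1$, and each remaining step adds at most $Cc_{j-1}$. Thus

$$|u_\ell|_B\le C\rho c_j\qquad\text{for all }\ell. \tag{13}$$

Put $d_\ell=\dot\tau_\ell/\tau$, so that $d_0=0$ and $d_h=Ku$. Differentiating (6) gives, on $B'\in\mathcal P_\ell$,

$$d_\ell=(1-\gamma)d_{\ell-1}+\frac{\dot\tau_{\ell-1}(B')}{\tau(B')}\cdot\frac{\lambda_{B'}\sigma_\ell}{\tau}+\frac{\lambda_{B'}G_\ell u_\ell}{\tau}. \tag{14}$$

All projections here are evaluated at $z_\ell$, and $\lambda_{B'}\sigma_\ell/\tau\le2$ by (7).

*Case $\ell<j$.* Here $B'=B_\ell$. The first identity of (7) holds for every $z$, so $\dot\tau_{\ell-1}(B_\ell)=\dot\tau_h(B_\ell)$. The middle term of (14) is therefore at most $2|Ku|_{B_\ell}$ in absolute value. By the induction hypothesis, this is at most $Cc_\ell\le C\rho c_j$.

Expand the last term of (14) by (2). By (3), (7) and (13), the block diagonal part contributes at most $2|u_\ell|_B\le C\rho c_j$. For $\ell\le t<j$ and $e\in B$, relations (4) and (7) give

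$$\lambda_{B'}\big|((P_\ell\circ P_t)u_\ell)_e\big|\le2\big(\tau_e\,\sigma_{t,e}\,\tau(B_t)\big)^{1/2}|u_\ell|_{B_t}.$$

After division by $\tau_e$, the root mean square of this over $B$ is at most

$$2\Big(\frac{\sigma_t(B)\,\tau(B_t)}{\tau(B)}\Big)^{1/2}3^hc_t\le C\rho c_j,$$

by (11). Consequently, $|d_\ell|_B\le|d_{\ell-1}|_B+C\rho c_j$.

*Case $\ell\ge j$.* Now $B$ is a union of classes $B'$, and $u_\ell=0$ on $B$. The last term of (14) vanishes on $B$. The middle term is at most $2|d_{\ell-1}|_{B'}$ in absolute value on each $B'$. Hence $|d_\ell|_B\le3|d_{\ell-1}|_B$.

The two cases together prove (12). Q.E.D.

From (b) and (9), we see in particular that $\log\tau$ is $c$-Lipschitz in the maximum norm on the set of vectors in range.

We can now state the iteration. Its parameters are

$$\kappa=\frac{\log(6cm)}{\epsilon},\qquad \eta=\frac\epsilon\kappa,\qquad \delta=\frac{\eta}{10c},\qquad\theta=\epsilon\delta .$$

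At the start of an iteration we have feasible $f,s>0$ and a scalar $\mu>0$. With $w=fs/\mu$ and $y=\log w-\log\tau(z)$, they satisfy

$$\Phi(y)=\sum_e\cosh(\kappa y_e)\le3cm. \tag{15}$$

This implies $\|y\|_\infty\le\epsilon$. Thus column $e$ violates complementary slackness by almost exactly $\mu\tau_e$.

WEIGHING PHASE

Compute an estimate $\hat\tau$ with $\|\log(\hat\tau/\tau(z))\|_\infty\le\eta$. Set $\hat y=\log(w/\hat\tau)$ and $g=\sinh(\kappa\hat y)$. Find a vector $v$ that minimizes $g^Tv$ subject to $\|v\|_w\le\delta$.

UPDATE PHASE

Solve (10) and add $\Delta f,\Delta p,\Delta s$ to $f,p,s$. Multiply $\mu$ by $\exp\theta$ or by $\exp(-\theta)$, as desired.

(We permit an error of up to $\theta$ in each coordinate of the new $\log f$ and $\log s$, as long as the new vectors are feasible.)

To find $v$, start with $t_e=\infty$ for all $e$ and go through the levels $j=h+1,\dots,1$. On each $B\in\mathcal P_j$, replace $t_e$ by $\min\{t_e,t_B\}$, where $t_B\in(0,\infty]$ is the largest number for which the result satisfies $|tg/w|_B\le c_j$. We use the convention $\infty\cdot0=0$. Each $t_B$ is obtained by sorting and prefix sums. Finally, put $v=-\delta tg/w$.

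To verify optimality, let $T_B$ be the least $t_{B'}$ over $B$ and the classes of lower level that contain it. Give the constraint of $B$ the multiplier $1/T_B-1/T_{B^-}$, where $B^-$ is the parent of $B$ and the second term is omitted at level 1. These multipliers are nonnegative, and they are positive only on tight constraints. Over the classes containing $e$ they sum to $1/t_e$. Up to a common factor, they therefore satisfy the Kuhn–Tucker conditions.

PROPOSITION 5

If (15) holds at the start of an iteration and $2h\gamma(\|z\|_\infty+1)\le1$, then (15) holds at its end.

*Proof*

By proposition 4(a), $\|\xi\|_w$ and $\|\zeta\|_w$ are at most $2\delta$. By (9), the coordinates of $\xi$ and $\zeta$ are at most $2c\delta\le\epsilon/5$ in absolute value. We have $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. Including the permitted errors, the changes of $\log f$ and $\log s$ therefore differ from $\xi$ and $\zeta$ by vectors of norm at most $2\epsilon\delta$. Hence

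$$\|\Delta z\|_w\le(1+5\epsilon)\delta,$$

and the segment from $z$ to $z+\Delta z$ is in range.

As long as $\|\log(w/\tau)\|_\infty\le2\epsilon$ on this segment, proposition 4(b) and (9) bound the speed of $\log\tau$ in the maximum norm by $2c\delta<\epsilon$. The condition therefore holds on the whole segment. Converting between the two norms and using $\gamma=100\epsilon\le1/2$, we obtain

$$\|\Delta\log\tau\|_w\le \exp(4\epsilon)(1-\gamma)(1+\epsilon)(1+5\epsilon)\delta\le(1-60\epsilon)\delta .$$

The change of $\log\mu$ contributes a constant vector of norm $\epsilon\delta$. Altogether,

$$\Delta y=v+u,\qquad\text{where }\|u\|_w\le(1-50\epsilon)\delta. \tag{16}$$

By the mean value theorem, $\Delta\Phi=\kappa\sinh(\kappa\tilde y)^T\Delta y$ for some $\tilde y$ between $y$ and $y+\Delta y$. Since $\kappa\|\tilde y-\hat y\|_\infty\le\kappa(\eta+2c\delta)=1.2\epsilon$, we have

$$|\sinh(\kappa\tilde y_e)-g_e|\le2\epsilon\cosh(\kappa\hat y_e)\le2\epsilon(|g_e|+1).$$

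Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_w$, so that $g^Tv=-\delta\|g\|_*$. From (16) and (9),

$$\Delta\Phi\le\kappa\delta\epsilon\,\big(-50\|g\|_*+4\|g\|_*+4cm\big).$$

By (9) again, $\|g\|_*\ge\|g\|_1\ge\Phi(\hat y)-m\ge\Phi(y)/2-m$. It follows that

$$\Delta\Phi\le-23\kappa\delta\epsilon\,(\Phi(y)-3cm).$$

Since $23\kappa\delta\epsilon\le1$, condition (15) is preserved. Q.E.D.

## 5. Initialization and termination

We first enlarge the problem. Append to $E$ a zero column of value 0, placed in the same classes of levels $1,\dots,h$ as some existing column. To every class of level at most $h$ that has no row, attach a zero row with right-hand side 0. Then form

$$\hat E=\begin{pmatrix}E&I&-E&-I\\ \mathbf 1^T&\mathbf 1^T&\mathbf 1^T&\mathbf 1^T\end{pmatrix}.$$

The columns in the last three groups are called *artificial*. At levels $1,\dots,h$, the unit column of a row is placed together with some column of that row's class, and each negated column is placed with its original. The last row is attached to level 1.

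The matrix $\hat E$ has type $(k_1+1,k_2,\dots,k_h)$. It has full row rank, since $\hat E\hat E^T\succeq 2I$. Its number of columns $m$ satisfies $\log m=O(L)$.

Let $\Gamma=(mU/\gamma)^{C_1}$ and $\gamma=1/(C_2L)$. We choose the constant $C_1$ so that $\Gamma$ exceeds all the fixed polynomials in $m$, $U$, $c$ and $1/\theta$ that occur below. We then choose $C_2$ so that

$$2h\gamma(12\log\Gamma+1)\le1. \tag{17}$$

The *true values* $\hat a$ equal $a$ on the first group of columns and $-\Gamma$ on the artificial ones.

Exchanging each column with its negation preserves the row spaces of section 3 at $z=0$. Hence $\tau(0)$ is equal on the two columns of each pair. Compute an estimate $\hat\tau$ of $\tau(0)$ as in the weighing phase, using one value for both columns of a pair, and put $s^0=\Gamma\sqrt{\hat\tau}$.

Obtain $f^0$ from $s^0$ by adding $|b_i|$ on the unit column of row $i$ or on its negation, according to the sign of $b_i$. Then $\hat Ef^0=(b,T)$ for some $T$ with $\Gamma/2\le T\le2m\Gamma$. We take $(b,T)$ as the right-hand side.

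As in [10], the algorithm has two stages.

(1) Start from $f=f^0$, $p=0$, $s=s^0$ and $\mu=\Gamma^2$, with the *temporary values* $-s^0$. Increase $\mu$ until $\mu\ge\Gamma^4$. In the last iteration, replace the temporary values by the true ones, without changing $p$.

(2) Decrease $\mu$ until $\mu\le1/\Gamma$. Return the original coordinates of $f$ and $p$.

*Proof of proposition 1*

Initially $\|z\|_\infty\le2U\sqrt m/\Gamma$. Since $\log\tau$ is $c$-Lipschitz, we have $\|y\|_\infty\le\eta+(c+1)\|z\|_\infty\le2\eta$. Thus (15) holds at the start.

Whenever (15) holds, we have $f^Ts\le2\mu$ and $f_es_e\ge\mu/(4m)\ge\Gamma^{-2}$. The last row gives $f_e\le T\le\Gamma^2$. If $a'$ is the current value vector, then $\hat E(f-f^0)=0$ implies

$$(f^0)^Ts=f^Ts+a'^T(f-f^0)\le2\mu+4\Gamma T .$$

Since $f^0\ge1$, we get $s_e\le\Gamma^5$. These bounds give $\|z\|_\infty\le12\log\Gamma$, so by (17) proposition 5 applies in every iteration.

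At the end of stage (1), we have $s_e\ge\Gamma^2$. The replacement of values changes $s_e$ by at most $3\Gamma$, so it changes $\log s_e$ by less than $\theta/2$. This is within the permitted error. Therefore (15) holds throughout, and at termination $f^Ts\le2/\Gamma$.

Extend $f^\star$ to a feasible flow $\bar f$ by placing the unused part of $T$, which is at least $\Gamma/4$, on the appended zero column. Extend $p^\star$ by zeros. Its slack vector $\bar s$ is nonnegative, is at least $\Gamma/2$ on the artificial columns, and satisfies $\bar f^T\bar s=0$. The enlarged problem thus has the same optimal value as (P). Moreover, $(f-\bar f)^T(s-\bar s)=0$, so

$$f^T\bar s+\bar f^Ts=f^Ts\le2/\Gamma .$$

The total artificial flow is therefore at most $4/\Gamma^2$. The price $p_0$ of the last row is the slack of the zero column, so $0<p_0\le8/\Gamma^2$.

Dropping the artificial flows and $p_0$ violates the constraints of (P) and (D) by at most $1/U$. It can only improve the two objective values, which were within $2/\Gamma$ of the optimum. This proves the four inequalities.

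The number of iterations is $O(\theta^{-1}\log\Gamma)=O(c\,\gamma^{-3}L^2)$, and $c=O(\gamma^{-3h/2}\sqrt{k_1\cdots k_h})$. Q.E.D.

## 6. The algorithm for the transportation problem

We now return to the problem

$$\text{maximize}\ \sum_{(i,j)}a_{ij}f_{ij}\quad\text{subject to}\quad\sum_jf_{ij}=\alpha_i,\quad\sum_if_{ij}=\beta_j,\quad f\ge0, \tag{TP}$$

with $N$ sources, $M$ sinks and $A$ arcs. Here an iteration needs only nearly linear work. We use two known results.

(i) (Peng and Spielman [13].) Consider a positive definite, diagonally dominant linear system with $n$ nonzero entries and condition number at most $X$. A randomized algorithm solves it to relative accuracy $1/X$ in parallel time $\log^{O(1)}(nX)$ and work $n\log^{O(1)}(nX)$. Its failure probability can be made $1/X$ by repeating it and comparing residuals.

(ii) (Achlioptas [1].) Given $m$ vectors, take $O(\eta^{-2}\log(mX))$ independent random sign vectors. With probability at least $1-1/X$, the squared length of each given vector is approximated to relative accuracy $\eta$ by the mean of its squared inner products with the sign vectors.

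PROPOSITION 6

Suppose that (TP) is feasible, that the supplies and demands are positive integers, and that the values are integers. Let $V$ bound the absolute values of all these data. There is a randomized algorithm that finds an optimal integer flow with probability at least $2/3$, in parallel time $\sqrt{\min\{M,N\}}\,\log^{O(1)}(2AV)$ and work $A\sqrt{\min\{M,N\}}\,\log^{O(1)}(2AV)$.

*Proof*

By symmetry we may assume that $M\le N$. The problem has type $(M,1)$.

*Perturbation and rounding.* We follow [9]. Replace each $a_e$ by $a'_e=(6A^2V^2+1)a_e+r_e$, where the $r_e$ are independent and uniform in $\{1,\dots,6AV\}$. An integer flow that is optimal for $a'$ is optimal for $a$.

As a function of a single $r_e$, the optimal value is convex and piecewise linear with integer slopes in $[0,V]$. It thus has at most $V$ breakpoints, and optimal flows can differ on $e$ only at a breakpoint. Hence the optimal flow $f^\star$ is unique, and so integer, with probability at least $5/6$.

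Let $V'=\|a'\|_\infty$. A basic optimal price vector is bounded by $(M+N)V'$. We may therefore apply proposition 1 with $U$ a large fixed power of $2AV$. Let $f$ be the result.

Decompose $f-f^\star$ into simple paths and cycles that agree with it in sign. The paths account for the node imbalances, so their total weight is at most $(M+N)/U$. Each path gains at most $(M+N)V'$ per unit. Each cycle is a feasible direction at $f^\star$, so by uniqueness and integrality it loses at least 1 per unit. Since $a'^T(f-f^\star)\ge-1/U$, the cycles have total weight at most $(1+(M+N)^2V')/U$. Thus $\|f-f^\star\|_\infty<1/2$, and rounding $f$ gives $f^\star$.

*Linear systems.* Without its last row and column, $\hat ED\hat E^T$ is diagonally dominant and has $O(A)$ nonzero entries. A system in the full matrix reduces by block elimination to two systems of this kind. All the eigenvalues involved lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. By (i), we can apply $\Pi_1$ and solve (10), with error smaller than any fixed negative power of $\Gamma$, in polylogarithmic time and nearly linear work.

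*Weighing phase.* Each class of level 2 has a single row, so $\psi_B$, $\sigma_2$ and $\Pi_2$ are given by sums over that class. The vector $z_0$ is not needed. The only remaining quantity is $\sigma_{1,e}(z_1)$, the squared length of column $e$ of $P_1=\Pi_1-\Pi_2$.

As in [14], we estimate it by applying $P_1$ to polylogarithmically many fresh random sign vectors. By (i) and (ii), we obtain relative error $\eta/4$ plus absolute error $\eta/(8m)$. In view of (6), this gives the required $\hat\tau$. The vector $v$ is then found by sorting.

*Update phase.* From the approximate $\Delta p$, form $\Delta s=\hat E^T\Delta p$ and $\Delta f=f(v-\Delta s/s)$. Then cancel the residual $\hat E\Delta f$ exactly. For a source or sink row, use opposite changes on its two unit columns. For the last row, use equal changes on one such pair.

All flows and slacks are at least $\Gamma^{-O(1)}$, so the resulting errors in $\log f$ and $\log s$ can be kept below $\theta/2$. Together with the error from the replacement of values, they are within the permitted amount.

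There are $\sqrt M\log^{O(1)}(2AV)$ iterations. With $X$ a large fixed power of $\Gamma$, all the randomized steps in them succeed with probability at least $5/6$. Q.E.D.

## 7. Conclusions

Up to logarithmic factors, the number of Newton steps needed for a block angular program can be bounded in terms of the linking constraints and a single block. The same is true of stochastic programs with a fixed number of stages, however many scenarios they have. For transportation problems, the quantity $\min\{M,N\}$ that determines the optimality threshold in [3] also bounds the number of iterations, through its square root.

Unlike an auction, the algorithm solves global linear systems in every iteration. Its logarithmic factors are large, and we have not tested it computationally. On dense transportation problems, its total work can exceed that of [4]. We do not know whether the product $k_1\cdots k_h$ in proposition 1 can be replaced by the sum $k_1+\dots+k_h$.
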